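# The Sharp Sample Complexity of Topological Linear System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An invertible stable linear system belongs to one of two topological classes. We determine how long a noisy trajectory must be to reveal which one. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $S-I$, where $S$ is the invariant state covariance in units of the noise. For Gaussian noise, the minimax sample complexity at error level $\delta$ is the upper $2\delta$-quantile of $\sum_i g_i^2/\lambda_i$, with $g_i$ independent standard normals, up to a factor $1\pm\varepsilon$ and a burn-in that is nearly linear in $n$. For systems with many weak modes this gives an all-or-nothing threshold at $\operatorname{tr}(S-I)^{-1}$ observations. Below it no method asymptotically beats a coin flip. Above it an explicit estimator succeeds, also under sub-Gaussian noise. The proof rests on an exact formula for the expected orientation of a Gaussian matrix with arbitrary mean. Least squares, in contrast, can return the wrong class with probability tending to one from order $\sqrt n$ times more data than necessary.

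## I. Introduction

Suppose that one observes a single trajectory $x_0,\dots,x_T\in\mathbb R^n$ of

$$x_{t+1}=\theta x_t+w_t, \tag{1}$$

where the noise is independent and centered, and the unknown matrix $\theta$ is invertible and asymptotically stable. Up to homeomorphic changes of coordinates there are only two such maps $x\mapsto\theta x$, and the orientation $\mathrm{or}(\theta)=\operatorname{sign}\det\theta$ tells them apart [2]. Jongeneel, Sutter and Kuhn [1] asked how reliably this class can be inferred from data. Their classifier returns the orientation of the least squares estimator

$$\widehat\theta_T=\Big(\sum_{t<T}x_{t+1}x_t^{\mathsf T}\Big)\Big(\sum_{t<T}x_tx_t^{\mathsf T}\Big)^{-1}, \tag{2}$$

which their projection onto the stable matrices leaves unchanged.

Choose coordinates in which the noise has identity covariance. Let $S$ be the invariant state covariance and $\lambda_1\le\dots\le\lambda_n$ the eigenvalues of $S-I$. For fixed $\theta$ and $1\ll a_T\ll T$, Theorem III.1 of [1] bounds the misclassification probability by $e^{-ra_T+o(a_T)}$, where $r=\lambda_1/2$. This leaves open how many observations are needed, whether the class is cheaper to learn than the matrix, and whether least squares is the right tool. We address all three questions.

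**Related work.** Finite-sample theory bounds $\widehat\theta_T-\theta$ in norm [3]–[5], and recent bounds match its central limit scaling [6]. They certify the orientation once the error falls below $\sigma_{\min}(\theta)$. For bounded $\|S\|$ this takes order $(n+\log(1/\delta))/\lambda_1$ observations. The accompanying lower bounds concern estimation and do not apply to a single bit.

In random matrix theory, a Frobenius norm condition on the resolvent is known to describe the limiting spectrum of deformed i.i.d. matrices [7]. The sign of $\det(aI+G)$ for a Gaussian matrix $G$ is studied in [8]. We know of no earlier statement of identity (3) below for a general mean. Its proof is a signed Kac–Rice computation of the kind used in [9].

We also borrow four ideas. Predictable weights come from online debiasing [10]–[12]. Completing a martingale to a deterministic variance is a classical device [13], as is stopping at a prescribed amount of information [14]. Conditioning on alternate states is Besag's coding method [15].

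**Contributions.** Put $Q=\sum_i g_i^2/\lambda_i$ and $N=\mathbb EQ=\operatorname{tr}(S-I)^{-1}$.

1. The minimax sample complexity under Gaussian noise is the upper $2\delta$-quantile of $Q$, up to a factor $1\pm\varepsilon$ and an additive burn-in. For bounded $\|S\|$ it is always of order $N+\log(1/\delta)/\lambda_1$ (Theorem III.4).
2. When many modes contribute to $N$ and the burn-in is negligible, the optimal error drops from $1/2$ to $0$ at $T=N$ (Corollary III.5). This threshold is also attained under sub-Gaussian noise (Theorem III.7).
3. Least squares does not attain these limits, and it can be worse than guessing (Section IV).

The quadratic form $Q$ enters through the identity

$$\mathbb P\big(\mathrm{or}(A+G)\ne\mathrm{or}(A)\big)=\tfrac12\,\mathbb P\big(|A^{-1}g|>1\big), \tag{3}$$

which holds for every invertible $A$ in every dimension.

**Notation.** The vector $g$ and the square matrices $G,G'$ have independent standard normal entries and are independent of everything else. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. Singular matrices have orientation $0$. Positive constants $c,C$ may change from line to line and are universal unless stated otherwise, while $C_\varepsilon$ depends only on $\varepsilon$. The normal tail $\bar\Phi$ satisfies $\bar\Phi(a)\ge e^{-a^2}/3$ and $\bar\Phi(a+b)\le\bar\Phi(a)e^{-b^2/2}$ for $a,b\ge0$.

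## II. Preliminaries

Section II-A sets up the decision problem, and Section II-B collects three probabilistic tools.

### A. Systems with a common invariant covariance

Except in Section III-E, the $w_t$ are i.i.d. $\mathcal N(0,I)$ and the trajectory is stationary. A linear change of coordinates reduces any nondegenerate Gaussian noise to this case. Let $\mathcal F_t=\sigma(x_0,\dots,x_t)$.

The invariant covariance solves $S=\theta S\theta^{\mathsf T}+I$, so $\theta$ is invertible exactly when $S\succ I$. For given $S\succ I$, the solutions $\theta$ form the set

$$\Theta_S=\{(S-I)^{1/2}OS^{-1/2}:O\in\mathsf O(n)\}. \tag{4}$$

Write $\Lambda=\|S\|$. The whitened state $\bar x_t=S^{-1/2}x_t$ has transition matrix $B=S^{-1/2}\theta S^{1/2}$, and $\|B\|^2=1-1/\Lambda$. Hence all members of $\Theta_S$ are stable, and the sets $\Theta_S$ partition the invertible stable matrices. Each contains both topological classes, because $\mathrm{or}(\theta)=\det O$. The rate $r$ of [1] is constant on each.

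A *classifier* $\psi$ is a possibly randomized function of $x_0,\dots,x_T$. Its worst-case error is $\sup_{\theta\in\Theta_S}\mathbb P_\theta(\psi\ne\mathrm{or}(\theta))$. Let $p_T(S)$ be the infimum of this error over $\psi$. Let $T^\star(S,\delta)$ be the least $T$ for which some classifier has worst-case error at most $\delta$. Classifiers may depend on $S$, which only strengthens the lower bounds.

### B. Probabilistic tools

Let $F(t)=\mathbb P(Q>t)$, and define $q=q(S,\delta)$ by $F(q)=2\delta$.

**Lemma II.1 (Tails of $Q$).** *If $F(t)\le1/2$ and $s\ge0$, then*

$$F\big((\sqrt t+s)^2\big)\le F(t)\,e^{-\lambda_1s^2/2}. \tag{5}$$

*For $\delta\le1/5$, the ratio of $q$ to $N+\log(1/\delta)/\lambda_1$ lies in $[c,C]$.*

*Proof.* The map $g\mapsto\sqrt Q$ is $\lambda_1^{-1/2}$-Lipschitz. If $F(t)=\bar\Phi(a)$ with $a\ge0$, Gaussian isoperimetry [18] bounds the left side of (5) by $\bar\Phi(a+s\sqrt{\lambda_1})$. This proves (5). Since $F(2N)\le1/2$, it follows that $\sqrt q\le\sqrt{2N}+\sqrt{2\log(1/\delta)/\lambda_1}$.

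Conversely, $Q\ge g_1^2/\lambda_1$ gives $\lambda_1q\ge\log(1/(3\delta))\ge c\log(1/\delta)$. Integrating (5) with $t=q$ gives $\mathbb E(\sqrt Q-\sqrt q)_+^2\le1/\lambda_1$. Hence $N\le2q+2/\lambda_1\le Cq$. ∎

**Lemma II.2 (Gram matrices; cf. [5]).** *Let $v_1,\dots,v_m\in\mathbb R^k$ be linear functions of independent standard normal variables. Suppose that each has covariance $I$ and that their joint covariance has norm at most $\Gamma$. If $\eta\in(0,1)$, $u>0$ and $m\ge C\Gamma(k+u)/\eta^2$, then*

$$\mathbb P\Big(\big\|\tfrac1m\textstyle\sum_tv_tv_t^{\mathsf T}-I\big\|>\eta\Big)\le e^{-u}.$$

*The whitened states satisfy the hypothesis with $\Gamma=4\Lambda$.*

*Proof.* For a unit vector $a$, the covariance of $(a^{\mathsf T}v_t)_t$ has trace $m$ and norm at most $\Gamma$. By the Hanson–Wright inequality [18], $\sum_t(a^{\mathsf T}v_t)^2$ deviates from $m$ by more than $\eta m/2$ with probability at most $2e^{-c\eta^2m/\Gamma}$. A union bound over a $1/4$-net of size $9^k$ proves the first claim. The lag-$j$ covariance of $\bar x_t$ is $B^j$, so the joint covariance has norm at most $(1+\|B\|)/(1-\|B\|)\le4\Lambda$. ∎

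**Lemma II.3 (Gaussian completion).** *Let $\zeta_t$ be $\mathcal F_t$-measurable vectors with $P=I-\sum_{t<T}\zeta_t\zeta_t^{\mathsf T}\succeq0$ almost surely, and let $M=\sum_{t<T}w_t\zeta_t^{\mathsf T}$. Then $M+G'P^{1/2}$ has the law of $G$. Moreover, $\|M\|\le C\sqrt{n+u}$ with probability at least $1-e^{-u}$.*

*Proof.* For every matrix $H$, successive conditioning gives

$$\mathbb E\exp\Big(\langle H,M\rangle-\tfrac12\textstyle\sum_t|H\zeta_t|^2\Big)=1.$$

Integrating out $G'$ therefore yields $\mathbb E\exp\langle H,M+G'P^{1/2}\rangle=\exp(\|H\|_F^2/2)$. The same display gives $\mathbb Ee^{s\,a^{\mathsf T}Mb}\le e^{s^2/2}$ for unit vectors $a,b$. A union bound over two $1/4$-nets bounds $\|M\|$. ∎

## III. Main results

We first prove (3). We then derive from it a lower bound for all classifiers and a matching upper bound, and combine the two in Theorem III.4.

### A. The orientation of a Gaussian matrix

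**Theorem III.1 (Expected orientation).** *Let $\mathbb B$ be the closed unit ball of $\mathbb R^n$. For every $A\in\mathbb R^{n\times n}$,*

$$\mathbb E\,\mathrm{or}(A+G)=\mathrm{or}(A)\,\mathbb P(g\in A\mathbb B).$$

*In particular, (3) holds for invertible $A$.*

*Proof.* Let $\varphi_\tau$ be the density of $\mathcal N(0,\tau I)$. For $v\in\mathbb B$ put

$$s(v)=\sqrt{1-|v|^2},\qquad f(v)=(A+G)v+s(v)g.$$

The $n$-form $\varphi_\tau(y)\,dy$ is closed, and so is its pullback under the linear map $(v,s)\mapsto(A+G)v+sg$. Apply Stokes' theorem on the half ball $\{|v|^2+s^2\le1,\ s\ge0\}$. The integrals over the flat face and the hemisphere agree when both are oriented as graphs over $\mathbb B$. Thus

$$\mathrm{or}(A+G)\int_{(A+G)\mathbb B}\varphi_\tau(y)\,dy=\int_{\mathbb B}\varphi_\tau(f(v))\det Df(v)\,dv. \tag{6}$$

Fix $|v|<1$. Then $f(v)\sim\mathcal N(Av,I)$ and $Df(v)=A+G-gv^{\mathsf T}/s(v)$. These are jointly Gaussian, and

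$$\operatorname{Cov}\big(f_i(v),(Df(v))_{jk}\big)=\mathbf 1_{i=j}\big(v_k-s(v)\,v_k/s(v)\big)=0.$$

Hence they are independent. The rows of $Df(v)$ are also independent, so $\mathbb E\det Df(v)=\det A$ by multilinearity.

The determinant is affine in $1/s(v)$, which is integrable over $\mathbb B$, so Fubini's theorem applies. The right side of (6) therefore has expectation

$$\det A\int_{\mathbb B}\varphi_{1+\tau}(Av)\,dv=\mathrm{or}(A)\,\mathbb P\big(\sqrt{1+\tau}\,g\in A\mathbb B\big).$$

As $\tau\downarrow0$, the left side of (6) converges boundedly to $\mathrm{or}(A+G)$. ∎

We will use two consequences. The probability in (3) is at least $\bar\Phi(\sigma_{\min}(A))$. Also, for $\theta\in\Theta_S$ and $\kappa>0$, the matrix $A=\sqrt\kappa\,\theta S^{1/2}$ satisfies $AA^{\mathsf T}=\kappa(S-I)$, so

$$\mathbb P\big(\mathrm{or}(A+G)\ne\mathrm{or}(\theta)\big)=\tfrac12F(\kappa). \tag{7}$$

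### B. A lower bound for all classifiers

**Proposition III.2 (Lower bound).** *For every $\kappa>0$,*

$$p_T(S)\ge\tfrac12F(\kappa)-\sup_{\theta\in\Theta_S}\mathbb P_\theta\Big(\textstyle\sum_{t<T}x_tx_t^{\mathsf T}\not\preceq\kappa S\Big).$$

*Moreover, $p_T(S)=1/2$ if $T<n$.*

*Proof.* Draw $O$ in (4) from the Haar measure and set $A=\sqrt\kappa(S-I)^{1/2}O$. Let $\tau$ be the largest $t\le T$ with $\sum_{s<t}\bar x_s\bar x_s^{\mathsf T}\preceq\kappa I$. This is a stopping time, and the vectors $\zeta_t=\kappa^{-1/2}\bar x_t\mathbf 1_{t<\tau}$ satisfy the hypothesis of Lemma II.3. For $t<\tau$ we have $x_{t+1}=A\zeta_t+w_t$.

Consider an observer who sees $x_0,\dots,x_\tau$ and the additional matrix $Y=AP^{1/2}+G'$. The law of $x_0$ does not depend on $O$. As a function of $O$, the likelihood is therefore proportional to

$$\exp\big(\langle A,Z\rangle-\tfrac12\|A\|_F^2\big),\qquad Z=\sum_{t<\tau}x_{t+1}\zeta_t^{\mathsf T}+YP^{1/2}.$$

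The norm $\|A\|_F$ does not depend on $O$ either. Given $O$, the statistic $Z=A+M+G'P^{1/2}$ has the law of $A+G$.

We claim that $\mathrm{or}(Z)$ is a Bayes rule. Take a polar decomposition $\sqrt\kappa(S-I)^{1/2}Z=UW$, with $U$ orthogonal and $W\succeq0$. The posterior mean of $\det O$ is a positive multiple of $\det U\int\det O\,e^{\langle O,W\rangle}dO$. Write $O=O_1^{\mathsf T}O_2$ with independent Haar factors, so that $\langle O,W\rangle=\langle O_1W^{1/2},O_2W^{1/2}\rangle$. Expanding the exponential gives

$$\int\det O\;e^{\langle O,W\rangle}\,dO=\sum_{k\ge0}\frac1{k!}\Big\|\int\det O\;(OW^{1/2})^{\otimes k}\,dO\Big\|_F^2\ge0.$$

Since $\det U=\mathrm{or}(Z)$ almost surely, the claim follows.

By (7), the observer's Bayes error is $F(\kappa)/2$. On the event $\tau=T$ the observer can run any classifier, which proves the first assertion.

If $T<n$, then for any path there is a reflection $R$ that fixes $\bar x_0,\dots,\bar x_{T-1}$. The substitution $O\mapsto OR$ preserves the Haar measure and the likelihood of that path, and it reverses $\det O$. The posterior of $\det O$ is therefore uniform. ∎

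### C. An optimal estimator

Least squares weights each $w_t$ by a vector that depends on the future of the trajectory. We use predictable weights instead. A pilot block estimates $S$, a long block does most of the estimation, and short blocks successively remove the remaining bias.

Fix $\eta\in(0,1/100]$ and an integer $L\ge1$. Split $\{0,\dots,T-1\}$ into consecutive blocks $I_0,\dots,I_L$ with lengths

$$m_0=\lceil\eta T/L\rceil,\qquad m_j=\lceil\eta T(2^{-j}+1/L)\rceil\quad(2\le j\le L),$$

where $I_1$ takes the remaining $m_1$ indices. Let $\widehat S_j=m_j^{-1}\sum_{t\in I_j}x_tx_t^{\mathsf T}$. Set $R_0=I$ and $z_t=0$ for $t\in I_0$. For $j\ge1$ and $t\in I_j$, set

$$z_t=m_j^{-1}R_{j-1}^{\mathsf T}\widehat S_0^{-1}x_t,\qquad R_j=(I-\widehat S_j\widehat S_0^{-1})R_{j-1}.$$

Then $z_t$ is $\mathcal F_t$-measurable, and $\sum_tx_tz_t^{\mathsf T}=I-R_L$ by telescoping. Define

$$\widetilde\theta_T=\Big(\sum_{t<T}x_{t+1}z_t^{\mathsf T}\Big)\Big(\sum_{t<T}x_tz_t^{\mathsf T}\Big)^{-1}. \tag{8}$$

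Inverses that do not exist are read as $0$. Computing (8) requires neither $S$ nor the noise covariance.

**Proposition III.3 (Upper bound).** *Let $u>0$ and $T\ge C\eta^{-3}\Lambda L(n+u)$. Put $\kappa=T/(1+45\eta)$ and $d=C\sqrt{n+u}\,e^{-L}$. For every $\theta\in\Theta_S$,*

$$\mathbb P_\theta\big(\mathrm{or}(\widetilde\theta_T)\ne\mathrm{or}(\theta)\big)\le\tfrac32e^{d^2}F(\kappa)+(L+2)e^{-u}. \tag{9}$$

*A randomized variant $\psi$, which uses $S$, satisfies*

$$\mathbb P_\theta\big(\psi\ne\mathrm{or}(\theta)\big)\le\tfrac12F(\kappa)+\sqrt n\,d+(L+2)e^{-u}. \tag{10}$$

*Proof.* Let $\bar S_j,\bar R_j,\bar z_t$ be the above quantities computed from the whitened states. Then $R_j=S^{1/2}\bar R_jS^{-1/2}$ and $z_t=S^{-1/2}\bar z_t$.

The hypothesis on $T$ gives $m_1\ge(1-2\eta)T$ and $m_j\ge\eta T/L$ for all $j$. By Lemma II.2, with probability at least $1-(L+1)e^{-u}$ we have $\|\bar S_j-I\|\le\eta$ for all $j$. On this event $\|\bar R_j\|\le(3\eta)^j$, and

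$$\Big\|\sum_t\bar z_t\bar z_t^{\mathsf T}\Big\|\le\frac{1+\eta}{(1-\eta)^2}\Big(\frac1{(1-2\eta)T}+\sum_{j\ge2}\frac{(3\eta)^{2j-2}2^j}{\eta T}\Big)\le\frac{1+44\eta}T\le\frac{1-\eta/2}\kappa .$$

Let $\zeta_t=\sqrt\kappa\,\bar z_t$ if $\kappa\sum_{s\le t}\bar z_s\bar z_s^{\mathsf T}\preceq(1-\eta/2)I$, and let $\zeta_t=0$ otherwise. On the event above this truncation is inactive. Lemma II.3 applies, and $P\succeq(\eta/2)I$ always.

Put $A=\sqrt\kappa\,\theta S^{1/2}$ and $Y=A+M$. Including the bound on $\|M\|$, we obtain an event $\mathcal E\in\mathcal F_T$ of probability at least $1-(L+2)e^{-u}$ on which

$$\sqrt\kappa\,\widetilde\theta_TS^{1/2}=Y+\Delta,\qquad\Delta=M\bar R_L(I-\bar R_L)^{-1},\qquad\|\Delta\|\le d\sqrt{\eta/2}. \tag{11}$$

By Lemma II.3 and (7), the matrix $Z=Y+G'P^{1/2}$ has the wrong orientation with probability exactly $F(\kappa)/2$.

Suppose that $\mathcal E$ holds and $\widetilde\theta_T$ has the wrong orientation. Then either $\mathrm{or}(Y)\ne\mathrm{or}(\theta)$, or the segment from $Y$ to $Y+\Delta$ contains a singular matrix. In the second case $\sigma_{\min}(YP^{-1/2})\le d$. Apply Theorem III.1 conditionally on $\mathcal F_T$ to $ZP^{-1/2}=YP^{-1/2}+G'$. In either case, $Z$ has the wrong orientation with conditional probability at least $\bar\Phi(d)\ge e^{-d^2}/3$. This proves (9).

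For (10), let $\psi=\mathrm{or}(\sqrt\kappa\,\widetilde\theta_TS^{1/2}+G'P^{1/2})$, which equals $\mathrm{or}(Z+\Delta)$ on $\mathcal E$. On that event, the conditional laws of $Z$ and $Z+\Delta$ given $\mathcal F_T$ differ in total variation by at most $\|\Delta P^{-1/2}\|_F\le\sqrt n\,d$. ∎

### D. The sample complexity

**Theorem III.4 (Sample complexity of topological identification).** *Let $S\succ I$, $\delta\in(0,1/5]$ and $\varepsilon\in(0,1)$. Define $q$ by $\mathbb P(\sum_ig_i^2/\lambda_i>q)=2\delta$, and set*

$$T_0=\Lambda\big(n+\log(1/\delta)\big),\qquad\ell=\log\big(e+n/(\lambda_1q)\big).$$

*Then $\ell\le C\log(en)$, and*

$$(1-\varepsilon)q-C_\varepsilon T_0\le T^\star(S,\delta)\le(1+\varepsilon)q+C_\varepsilon\ell\,T_0. \tag{12}$$

*Furthermore,*

$$c\Big(n+N+\frac{\log(1/\delta)}{\lambda_1}\Big)\le T^\star(S,\delta)\le C\Lambda^3\Big(N+\frac{\log(1/\delta)}{\lambda_1}\Big). \tag{13}$$

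*Proof.* Let $\eta=\varepsilon/100$ and $h=\lambda_1q$. Lemma II.1 gives $h\ge c\log(1/\delta)\ge c$, which bounds $\ell$. Below, $K$ is a large constant depending only on $\varepsilon$.

*Lower bound in (12).* Let $\kappa=(1-\eta)^2q$. If $F(\kappa)\le1/2$, then (5) gives $F(\kappa)\ge2\delta e^{\eta^2h/2}$. Otherwise $F(\kappa)\ge\frac54\cdot2\delta$. In both cases $F(\kappa)/2\ge(1+c\eta^2)\delta$.

Put $u=\log(1/\delta)+K$ and $m=\lfloor\kappa/(1+\eta)\rfloor$, so that $m+1\ge(1-\varepsilon)q$. If $m<C\Lambda(n+u)/\eta^2$, the left side of (12) is negative for large $C_\varepsilon$. Otherwise Lemma II.2 and Proposition III.2 give $p_m(S)\ge(1+c\eta^2-e^{-K})\delta>\delta$. Hence $T^\star\ge m+1$.

*Upper bound in (12).* Take $L=\lceil K\ell\rceil$ and $u=n+\log(1/\delta)+K$. Let $T$ be the least integer that satisfies the hypothesis of Proposition III.3 and $T/(1+45\eta)\ge(1+\eta)^2q$. This $T$ is at most the right side of (12). With $\kappa$ and $d$ as in that proposition, we have

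$$F(\kappa)\le2\delta e^{-\eta^2h/2},\qquad(L+2)e^{-u}\le CKe^{-K}\delta.$$

Since $e^{-L}\le e^{1-K}\min\{1,h/n\}$ and $n+u\le CK(n+h)$, we also have

$$d^2\le CKe^{-2K}h,\qquad nd^2\le CKe^{-2K}h^2.$$

If $\eta^2h\ge20$, choose $K$ so large that $d^2\le\eta^2h/4$. Then (9) is at most $(3e^{-5}+CKe^{-K})\delta\le\delta$.

If $\eta^2h<20$, then $\delta\ge e^{-C/\eta^2}$. Now (10) is at most $\delta e^{-c\eta^2}+CKe^{-K}\eta^{-2}$, which is below $\delta$ for large $K$.

*Lower bound in (13).* Proposition III.2 gives $T^\star\ge n$.

Next, let $R$ be the reflection along an eigenvector of $S-I$ for $\lambda_1$. For $\theta\in\Theta_S$, the matrix $R\theta$ lies in $\Theta_S$ and has the opposite orientation. The relative entropy between the two trajectory laws is $\frac T2\mathbb E|(I-R)\theta x_0|^2=2T\lambda_1$. The two-point bound [19, Theorem 2.2] gives $p_T(S)\ge e^{-2T\lambda_1}/4$. Hence $T^\star\ge c\log(1/\delta)/\lambda_1$.

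Finally, decompose $S=S_1\oplus S_2$ orthogonally, where $S_1$ carries the $\lambda_i\le1$. If there are none, then $N\le n$ and we are done. Otherwise, append to a trajectory from $\Theta_{S_1}$ a simulated trajectory of a fixed positively oriented member of $\Theta_{S_2}$. This turns a classifier for $S$ into one for $S_1$. As $\|S_1\|\le2$, inequality (12) and Lemma II.1 give

$$T^\star(S,\delta)\ge T^\star(S_1,1/5)\ge c(N-n)-Cn.$$

Together with $T^\star\ge n$, this yields $T^\star\ge cN$.

*Upper bound in (13).* Let $m=\lfloor T/2\rfloor$ and $\Omega=I+\theta^{\mathsf T}\theta$. Note that $\Omega\preceq\Lambda I$, because $\theta\theta^{\mathsf T}\preceq S-I$. Given $x_0,x_2,\dots,x_{2m}$, the intermediate odd states are independent, and completing the square shows that

$$x_t\sim\mathcal N\big(\Omega^{-1}(\theta x_{t-1}+\theta^{\mathsf T}x_{t+1}),\ \Omega^{-1}\big).$$

The regressors $v_t=(\bar x_{t-1},\bar x_{t+1})$ have covariance at least $(1-\|B\|^2)I=I/\Lambda$. Their joint covariance has norm at most $8\Lambda$. After whitening them, Lemma II.2 applies with $\Gamma=8\Lambda^2$. If $m\ge C\Lambda T_0$, then $\sum v_tv_t^{\mathsf T}\succeq\frac m{2\Lambda}I$ with probability at least $1-\delta/2$.

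Regress the odd states $x_t$ on $v_t$, and return the orientation of the coefficient of $\bar x_{t-1}$. Given the even states, this coefficient has the law of

$$\Omega^{-1}\theta S^{1/2}+\Omega^{-1/2}GW^{1/2},$$

where $W\preceq(2\Lambda/m)I$ is the upper left block of $(\sum v_tv_t^{\mathsf T})^{-1}$. By (3) and a comparison of singular values, the conditional error is

$$\tfrac12\mathbb P\big(|W^{1/2}(\theta S^{1/2})^{-1}\Omega^{1/2}g|>1\big)\le\tfrac12F\big(m/(2\Lambda^2)\big).$$

This is at most $\delta/2$ once $m\ge2\Lambda^2q(S,\delta/2)$. Since $\lambda_i\le\Lambda$, we have $T_0\le\Lambda^2(N+\log(1/\delta)/\lambda_1)$. Lemma II.1 completes the proof. ∎

The quantity $\lambda_1N\in[1,n]$ is the effective number of modes that contribute to $N$. When it is large, $Q$ concentrates.

**Corollary III.5 (All or nothing).** *Consider a sequence of matrices $S$ with*

$$\lambda_1N\to\infty,\qquad\frac N{\Lambda n\log\big(e+n/(\lambda_1N)\big)}\to\infty,$$

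*and fix $\varepsilon\in(0,1)$. If $T\le(1-\varepsilon)N$, then $p_T(S)\to1/2$. If $T\ge(1+\varepsilon)N$, then for suitable $\eta$ and $L$ the worst-case error of $\mathrm{or}(\widetilde\theta_T)$ tends to $0$.*

*Proof.* We have $n\to\infty$ and $\operatorname{Var}Q\le2N/\lambda_1=o(N^2)$. For the first claim, use Proposition III.2 with $\kappa=(1-\varepsilon/2)N$. Then $F(\kappa)\to1$, and Lemma II.2 with $m=\lfloor(1-\varepsilon)N\rfloor$ and $u=n$ shows that the subtracted term vanishes.

For the second claim, take $\eta=\varepsilon/100$, $u=n$ and $L=\lceil K\log(e+n/(\lambda_1N))\rceil$. Then $\kappa\ge(1+\eta)^4N$ in Proposition III.3. Applying (5) at $t=(1+\eta)^2N$ gives $F(\kappa)\le e^{-\eta^2\lambda_1N/2}$ eventually. Also $d^2\le Ce^{-2K}\lambda_1N$. For large fixed $K$, the bound (9) tends to $0$. ∎

### E. Non-Gaussian noise

Lemma II.3 requires Gaussian noise. For other noise laws we follow the matrix $A+M$ through time and show that its determinant never changes sign.

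**Lemma III.6 (Persistence of orientation).** *Fix $\alpha\in(0,1/2)$ and $\mu>0$. Let $w_t$ be independent of $\mathcal F_t$, centered, with covariance $I$, and suppose that $\operatorname{Var}(w_t^{\mathsf T}Dw_t)\le\mu\|D\|_F^2$ for all symmetric $D$. Let $\zeta_t,P,M$ be as in Lemma II.3, and let $A$ be deterministic with $\|A^{-1}\|_F^2\le1-2\alpha$. Then $Y=A+M$ satisfies*

$$\mathrm{or}(Y)=\mathrm{or}(A),\qquad\operatorname{tr}(Y^{-\mathsf T}PY^{-1})<1$$

*with probability tending to $1$ as $\|A^{-1}\|\to0$, uniformly in everything except $\alpha$ and $\mu$.*

*Proof.* Here constants depend on $\alpha$ and $\mu$. Let $Y_t$ and $P_t$ be defined like $Y$ and $P$, with sums over $s<t$. Put

$$H_t=Y_t^{-\mathsf T}P_tY_t^{-1},\qquad y_t=Y_t^{-\mathsf T}\zeta_t,\qquad\xi_t=y_t^{\mathsf T}w_t.$$

We drop the index $t$ within a step. Since $Y_{t+1}=(I+wy^{\mathsf T})Y_t$, the determinant is multiplied by $1+\xi$. Let $H'=H_t-yy^{\mathsf T}$, which is positive semidefinite because $P_{t+1}$ is. The Sherman–Morrison formula gives, with $\rho=1/(1+\xi)$,

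$$H_{t+1}=H'+E,\qquad E=-\rho\big(yw^{\mathsf T}H'+H'wy^{\mathsf T}\big)+s\,yy^{\mathsf T},\qquad s=\rho^2w^{\mathsf T}H'w. \tag{14}$$

Write $a_t=\operatorname{tr}H_t$ and $b_t=\|H_t\|_F^2$. Set $\gamma=\alpha/4$ and fix a small $k>0$. A *failure* occurs at time $t$ if $a_t>1-\alpha$, or $b_t>k^2$, or $|\xi_{t-1}|>\gamma$. Let $\tau$ be the first failure time, capped at $T$. If no failure occurs up to and including time $T$, both conclusions hold.

In a step with $|\xi|>\gamma$, we define $H_{t+1}$ by (14) with $\rho=0$. This changes nothing before $\tau$ and keeps $H_\tau\succeq0$. It ensures that $\rho^2\le(1-\alpha/2)^{-1}$ and $|\rho-1|\le|\xi|/\gamma$.

Let $t<\tau$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. Then $|y|^2\le\|H_t\|\le k$. For small $k$ and every $\mathcal F_t$-measurable vector $v$,

$$(\mathbb E_ts^2)^{1/2}\le\frac{1-\alpha+\sqrt\mu\,k}{1-\alpha/2}\le1-\gamma,\qquad|\mathbb E_t\,\rho v^{\mathsf T}w|=|\mathbb E_t(\rho-1)v^{\mathsf T}w|\le\frac{|y||v|}\gamma. \tag{15}$$

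Taking traces in (14) gives $a_{t+1}-a_t=(s-1)|y|^2-2\rho\,y^{\mathsf T}H'w$. For small $k$, therefore,

$$\mathbb E_t(a_{t+1}-a_t)\le-\tfrac\gamma2|y|^2,\qquad\mathbb E_t(a_{t+1}-a_t)^2\le Ck|y|^2. \tag{16}$$

Taking squared Frobenius norms gives

$$b_{t+1}-b_t=2(s-1)y^{\mathsf T}H'y-4\rho\,y^{\mathsf T}H'^2w+\|E\|_F^2-|y|^4.$$

By (15), the first term has nonpositive conditional mean, and the second has conditional mean at most $Cb_t|y|^2$. By Minkowski's inequality and convexity,

$$\mathbb E_t\|E\|_F^2\le\big(4|y|\sqrt{b_t}+(1-\gamma)|y|^2\big)^2\le|y|^4+Cb_t|y|^2.$$

Hence $\mathbb E_tb_{t+1}\le(1+C|y|^2)b_t$.

Let $U_t=\sum_{j<t}|y_j|^2$. The drift bound in (16) gives $\mathbb EU_\tau\le2/\gamma$. We now bound the three kinds of failure.

- If $a_\tau>1-\alpha$, the martingale part of $a_\tau-a_0$ exceeds $\alpha$. By (16) and Chebyshev's inequality, this has probability at most $Ck$.
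- Since $\mathbb E_t\xi^4\le(1+\mu)k|y|^2$, the probability that $|\xi_t|>\gamma$ for some $t<\tau$ is at most $Ck$.
- The process $b_te^{-CU_t}$ stopped at $\tau$ is a nonnegative supermartingale, and $b_0\le\|A^{-1}\|^2$. So for every $J>0$ we have $\mathbb P(b_\tau>k^2)\le C/J+e^{CJ}\|A^{-1}\|^2/k^2$.

Let $\|A^{-1}\|\to0$, and then let $J\to\infty$ and $k\to0$. ∎

**Theorem III.7 (Sub-Gaussian noise).** *Let the i.i.d. vectors $w_t$ have independent centered coordinates of unit variance and uniformly bounded sub-Gaussian norm, and let the trajectory be stationary. Fix $\varepsilon\in(0,1)$, and suppose that*

$$\lambda_1N\to\infty,\qquad T\ge(1+\varepsilon)N,\qquad T/(\Lambda n\log n)\to\infty.$$

*Then, for $\eta=\varepsilon/100$ and $L=\lceil\log n\rceil$, the error of $\mathrm{or}(\widetilde\theta_T)$ tends to $0$ uniformly over $\Theta_S$.*

*Proof.* Lemma II.2 and the norm bound in Lemma II.3 hold for this noise by the same proofs, with constants depending on the sub-Gaussian norm. Taking $u=n$, we see that (11) holds with probability tending to $1$, and that $d\to0$.

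Independence of the coordinates and their bounded fourth moments give the variance hypothesis of Lemma III.6. Moreover, $\|A^{-1}\|_F^2=N/\kappa\le1-2\eta$ and $\|A^{-1}\|^2\le1/(\lambda_1N)\to0$. Recall that $P\succeq(\eta/2)I$. With probability tending to $1$, the lemma therefore gives $\mathrm{or}(Y)=\mathrm{or}(\theta)$ and $\sigma_{\min}(Y)>\sqrt{\eta/2}\ge\|\Delta\|$. Then $Y+\Delta$ has the correct orientation. ∎

### F. Implications of Theorem III.4

*1) The rate of [1].* For fixed $S$, we have $q\sim\log(1/\delta)/r$ as $\delta\to0$. By (12), every limit point of $rT^\star/\log(1/\delta)$ lies within $\varepsilon+C_\varepsilon\Lambda r$ of $1$. So $r$ is close to the optimal error exponent per observation when $\Lambda r$ is small. However, $\log(1/\delta)/r$ describes the size of $q$ only once $\log(1/\delta)$ is at least of order $\lambda_1N$.

*2) Qualitative versus quantitative identification.* For fixed $\delta$ and bounded $\Lambda$, the class costs order $N$ observations, whereas norm bounds require order $n/\lambda_1$. With one dominant weak mode, this saves a factor of order $n$. At the other extreme, $S=(1-\sigma^2)^{-1}I$ gives $\Theta_S=\sigma\,\mathsf O(n)$. If $n\to\infty$ and $\sigma\to0$ at arbitrary speeds, Corollary III.5 places the threshold at $(1+o(1))\,n/\sigma^2$. In that case one bit costs as much, up to a constant, as estimating $\theta$ to accuracy $\sigma$ in operator norm.

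*3) Subsystems.* Juxtaposing $k$ copies of a system leaves $r$ and $\Lambda$ unchanged and multiplies $N$ by $k$. If the decomposition is not known, (13) shows that the minimax sample complexity grows linearly in $k$. If it is known, each block can be classified at level $\delta/k$, and the cost grows at most like $\log k$. This quantifies the advice in [1] to treat subsystems separately.

*4) Limitations.* Inequality (12) determines the leading constant only when $q\gg\ell T_0$. Outside this range, (13) determines the order for bounded $\Lambda$. We do not claim that the dependence on $\Lambda$ is optimal, and the lower bounds are proved only for Gaussian noise.

## IV. Example

We close by showing that (8) cannot be replaced by least squares. For $n\ge4$, let

$$\theta=\operatorname{diag}(\sigma,\tfrac12,\dots,\tfrac12),\qquad\sigma=n^{-1/2}.$$

Here $\Lambda=4/3$, $\lambda_1=1/(n-1)$ and $N=4(n-1)$. By (13), the optimal error tends to $0$ whenever $T/n\to\infty$. The estimator (8) achieves this whenever $T/(n\log n)\to\infty$. Least squares has a bias that grows with the number of regressors [16], [17], and here that bias reverses the orientation.

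**Proposition IV.1 (Failure of least squares).** *Let $n\to\infty$, $T/n\to\infty$ and $T/n^{3/2}\to\beta\in[0,\infty)$. Then $\mathbb P_\theta(\mathrm{or}(\widehat\theta_T)\ne\mathrm{or}(\theta))$ tends to $1$ if $\beta<1/2$, and to $0$ if $\beta>1/2$.*

*Proof.* Write $x_t=(y_t,v_t)\in\mathbb R\times\mathbb R^{n-1}$. The two component processes are independent. Let $y_-,y_+\in\mathbb R^T$ and $X_-,X_+\in\mathbb R^{(n-1)\times T}$ collect their values at times $0,\dots,T-1$ and $1,\dots,T$, respectively. Lemma II.2, applied to the whitened triples $(v_t,v_{t+1},v_{t+2})$, gives

$$\Big\|\tfrac1T\textstyle\sum_tv_{t+j}v_t^{\mathsf T}-\tfrac43\,2^{-j}I\Big\|=o_{\mathbb P}(1),\qquad j=0,1,2. \tag{17}$$

Thus $D=X_+X_-^{\mathsf T}$ has positive determinant with probability tending to $1$. In that case $\mathrm{or}(\widehat\theta_T)$ is the sign of the Schur complement

$$Z=y_+^{\mathsf T}(I-\Pi)y_-,\qquad\Pi=X_-^{\mathsf T}D^{-1}X_+.$$

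The matrix $\Pi$ has rank less than $n$, and $\|\Pi\|=O_{\mathbb P}(1)$ by (17).

Condition on $(v_t)$. Then $Z$ is a Gaussian quadratic form with variance $O_{\mathbb P}(T)$ and mean $\operatorname{tr}((I-\Pi)\Sigma)$, where $\Sigma_{st}=\sigma^{|t+1-s|}/(1-\sigma^2)$. The matrix $\Sigma$ has trace $T\sigma/(1-\sigma^2)$, and it lies within $O(\sigma)$ in operator norm of the shift matrix $(\mathbf 1_{s=t+1})_{s,t}$. By (17),

$$\operatorname{tr}(\Pi\Sigma)=\operatorname{tr}\Big(D^{-1}\sum_{t\le T-2}v_{t+2}v_t^{\mathsf T}\Big)+O_{\mathbb P}(n\sigma)=\frac n2+o_{\mathbb P}(n).$$

Since $\sqrt T=o(n)$, it follows that $Z/n\to\beta-1/2$ in probability. ∎
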